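# EXACTLY WHEN A FORECASTER'S PREFERENCES CAN BE RECOVERED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lieli and Stinchcombe proved that a generic loss function is determined, up to scale, by the forecasts it produces as beliefs and menus vary. We remove the genericity assumption. For every continuous loss with no bias in case of certainty, on any metric space of outcomes, we describe the identified set by explicit linear equations, and we classify all observationally equivalent pairs. Menus of four forecasts reveal everything that can be revealed, and three need not. On an interval, the identified set has dimension one, two or infinity. For vector outcomes ranging over a set with non-empty interior, every loss is identified.

**Contents.** 1. Introduction. 2. Basics. 3. Nonparametric Identification. 4. Identification on an Interval. Appendix: Proofs.

## 1. Introduction

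This paper determines which pairs of expected utility maximizing forecasters cannot be told apart when both the distribution of the outcome and the set of allowable forecasts vary. Either their losses are proportional, or the pair belongs to one of three families. One family contains the quantile losses, along with many others. The other two are needed only when the outcome space has at least four connected components. No smoothness, convexity or genericity is assumed.

### 1.1. Recovering Losses from Forecasts

Elliott, Komunjer and Timmermann (2005) estimate a forecaster's loss within a parametric family. The nonparametric problem is due to Lieli and Stinchcombe (2008, 2013), henceforth LS; we follow the numbering of the 2008 manuscript. Their Theorem 1 shows that a loss is identified if a certain three-way tie occurs on no triple from some dense set of outcomes, and that the class $\mathcal G$ of such losses is generic. They give a three-outcome example in which identification fails, and ask about piecewise linear losses.

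The closest later work is Lieli, Stinchcombe and Grolmusz (2019). They show that restricting forecasts to the support of the distribution separates Bregman losses, but does not separate the generalized piecewise linear (GPL) losses for a given quantile. They also give conditions for deciding whether such restrictions separate losses that are consistent for the same functional. See Gneiting (2011) for both classes. We know of no earlier description of the identified set of an arbitrary loss, or of all the ways in which identification can fail.

Several of our tools are borrowed. Lemma 1 adapts Lemmas 2, 4 and 7 of LS. The proportionality of payoff differences across a common face of two best response regions, Lemma 2(b), is standard; see Green and Osband (1991) and Morris and Ui (2004). The drawings in the Appendix are the parallel drawings of rigidity theory (Whiteley 1996). The role of cyclic quadruples resembles that of Menger's (1928) pseudo-linear quadruples among metric spaces in which every triangle is degenerate (Richmond and Richmond 1997). Unlike Menger's exceptions, ours can have any number of points beyond four.

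### 1.2. Outline and Summary

Section 2 gives the model and three lemmas. Section 3 states the classification, Theorem 1, and derives its consequences for outcome spaces and for data. Section 4 gives a formula for the identified set on an interval. The Appendix proves Theorem 1.

## 2. Basics

### 2.1. The Model

Outcomes and forecasts lie in a metric space $D$ with at least three points. A **loss** is a continuous $L:D\times D\to[0,\infty)$ with $L(x,y)=0$ iff $x=y$. Here $x$ is the forecast and $y$ the outcome. In the language of LS, $-L$ is a utility function in canonical form with no bias in case of certainty, and affine equivalence is proportionality.

A **menu** is a non-empty compact $F\subset D$. For $p\in\Delta(F)$, the set of Borel probabilities on $F$, write
$$L(x,p)=\int L(x,y)\,p(dy),\qquad Br(p\mid F,L)=\arg\min_{x\in F}L(x,p).$$
Point mass at $x$ is $\delta_x$. The set $\mathcal A(D)$ of such pairs $(F,p)$ carries the Hausdorff and Prokhorov metrics.

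**Definition 1.** Losses $L$ and $M$ **agree on** $F$ if $Br(p\mid F,L)=Br(p\mid F,M)$ for all $p\in\Delta(F)$. They are **forecast equivalent** if they agree on every menu. The **identified set** of $L$ consists of the losses forecast equivalent to it, and $L$ is **identified** if this set is $\{rL:r>0\}$.

Given $L$ and $M$, define the **weights** $w_{xy}=M(x,y)/L(x,y)$ for $x\ne y$. A set is **flat** if $w$ is constant on its pairs of distinct points. Thus $L$ and $M$ are proportional iff $D$ is flat.

### 2.2. Triples and Quadruples

**Definition 2.** For distinct $a,b,c$, we say that $b$ is **between** $a$ and $c$, written $[abc]$, if
$$\frac{L(b,a)}{L(c,a)}+\frac{L(b,c)}{L(a,c)}=1.\tag{1}$$

Equation (1) says that the distribution on $\{a,c\}$ at which $a$ and $c$ tie also makes $b$ tie with them. So $\mathcal G$ consists of the losses for which (1) holds nowhere on some dense set. Since (1) implies $L(b,a)<L(c,a)$ and $L(b,c)<L(a,c)$, a triple has at most one between point.

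A quadruple is **cyclic** if each of its points is between two of the others. The map sending each point to the between point of the other three is then a permutation without fixed points. It is a product of two transpositions or a four-cycle. Accordingly, the points can be labelled mod 4 so that the quadruple is

- **plain**, meaning $[i-1,\ i,\ i+1]$ for all $i$, or
- **twisted**, meaning $[i+1,\ i,\ i+2]$ for all $i$.

Given $L$, the following are linear equations in $w$.

**(E1)** $w_{xy}=w_{yx}$.

**(E2)** A triple with no between point is flat, and $[abc]$ implies
$$w_{ac}=\frac{L(b,a)}{L(c,a)}\,w_{ab}+\frac{L(b,c)}{L(a,c)}\,w_{bc}.$$

**(E3)** Every twisted quadruple is flat.

### 2.3. Preliminary Results

**Lemma 1.** *If $L$ and $M$ do not agree on $F$, there is a $q\in\Delta(F)$ such that their best response sets are disjoint throughout a neighborhood of $(F,q)$ in $\mathcal A(D)$. Hence losses that agree on finite menus are forecast equivalent.*

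*Proof.* Exchanging the losses if necessary, some $x$ is optimal at some $p$ for $L$ but not for $M$. At $q=(1-\epsilon)p+\epsilon\delta_x$, with $\epsilon>0$ small, $x$ is uniquely optimal for $L$ and still not optimal for $M$.

If $(F_m,q_m)\to(F,q)$, expected losses converge uniformly on the compact set $F\cup\bigcup_mF_m$. A limit point of common optima would be a common optimum at $(F,q)$, and there is none. The last claim follows because pairs with finite menus are dense. ∎

For $x\neq x'$, put
$$e(x,x';y)=M(x,y)-M(x',y)-w_{xx'}[L(x,y)-L(x',y)].$$
Call $x,x'$ **adjacent** in $F$ if $Br(p\mid F,L)=\{x,x'\}$ for some $p\in\Delta(F)$.

**Lemma 2.** *Let $F$ be finite.*

(a) *The adjacency graph on $F$ is connected.*

(b) *If $L,M$ agree on $F$ and $x,x'$ are adjacent, then $e(x,x';y)=0$ for all $y\in F$.*

(c) *If $M(x,p)=M(x',p)$ whenever $Br(p\mid F,L)=\{x,x'\}$, then $L,M$ agree on $F$.*

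*Proof.* No row $L(b,\cdot)\in\mathbb R^F$ is a convex combination of other rows, since it alone vanishes at $b$. So no three rows are collinear, and three-way ties lie in finitely many subspaces $V$ of codimension two. Fix $x\in F$, and call $p$ *general* if it avoids the proper subspaces $V+\mathbb R\delta_x$. Such $p$ are dense in $\Delta(F)$, and at each point of the segment from $p$ to $\delta_x$ at most two forecasts are $L$-optimal.

(a) Take a general $p$ near $\delta_{x'}$. The closed sets on which the various forecasts are optimal cover the segment, and two of them meet there only if the forecasts are adjacent. As the segment is connected, there is a path from $x'$ to $x$.

(b) The vector $L(x,\cdot)-L(x',\cdot)$ takes both signs, so its orthogonal hyperplane $H$ contains a strictly positive vector. We may therefore take the $p$ witnessing adjacency to be strictly positive. Nearby points of $H$, once normalized, have the same best responses. So $M(x,\cdot)-M(x',\cdot)$ is orthogonal to $H$, and is a multiple of $L(x,\cdot)-L(x',\cdot)$. Evaluation at $x'$ shows that the multiple is $w_{xx'}$.

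(c) Otherwise, by Lemma 1, some $x$ is $M$-optimal but not $L$-optimal at some belief. Move that belief slightly toward $\delta_x$ and perturb it. This gives a general $p$ at which $x$ is uniquely $M$-optimal and not $L$-optimal. Along the segment to $\delta_x$, $x$ remains uniquely $M$-optimal. At the first point where it is $L$-optimal, exactly one other forecast is $L$-optimal too. This contradicts the hypothesis. ∎

Under (E1) and (E2), a triple that is not flat has three distinct weights and a between point, which is the vertex opposite the median weight. We call such a triple **bent**, call its between point the **middle**, and write $\langle abc\rangle$ when the middle is $b$.

**Lemma 3.** *Assume (E1) and (E2).*

(a) *We have $e(x,x';y)=0$ unless $\langle xyx'\rangle$. In that case it is non-zero, with the sign of $w_{xx'}-w_{x'y}$.*

(b) *A cyclic quadruple containing a flat triple is flat.*

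(c) *The points of a non-flat cyclic quadruple lie in four different connected components of $D$.*

*Proof.* (a) For $y\in\{x,x'\}$, use (E1). Otherwise
$$e(x,x';y)=(w_{xy}-w_{xx'})L(x,y)+(w_{xx'}-w_{x'y})L(x',y).\tag{2}$$
This vanishes on flat triples. If $x$ or $x'$ is the between point, its vanishing is equivalent to the equation in (E2). If $\langle xyx'\rangle$, the two terms have the same strict sign.

(b) Let $\{1,2,3\}$ be flat, and subtract its weight from all the weights. Two of the equations in (E2) show that $w_{14},w_{24},w_{34}$ have the same sign. These are the equations for $[214]$ and $[234]$ in the plain case, and for $[324]$ and $[431]$ in the twisted case. The equation for $[341]$, respectively $[142]$, makes a strict convex combination of two of these weights zero. So all three vanish.

(c) Let $T$ be the set of $t\notin\{2,3,4\}$ for which $(t,2,3,4)$ satisfies the same betweenness relations as $(1,2,3,4)$. By (b), $\{2,3,4\}$ is bent, and hence so are all triples of $(t,2,3,4)$ for $t\in T$. Strict inequalities between weights survive small perturbations, so $T$ is open.

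By (1), $T$ is closed in $D\setminus\{2,3,4\}$. It remains to exclude $2,3,4$ as limit points.

- In the plain case, $t\to3$ violates $L(t,3)>L(2,3)$. The limits $t\to2$ and $t\to4$ would give $[243]$ and $[423]$ respectively, contrary to $[234]$.
- In the twisted case, $t\to2$ and $t\to4$ violate $L(t,2)>L(4,2)$ and $L(t,4)>L(3,4)$ respectively. The limit $t\to3$ would give $[342]$, contrary to $[324]$.

Thus $T$ is open and closed, and separates $1$ from $2,3,4$. Now rotate the labels. ∎

## 3. Nonparametric Identification

### 3.1. Three Families of Equivalent Pairs

**Definition 3.** The pair $(L,M)$ is a **chain** if there are continuous injections $g,k:D\to\mathbb R$ such that:

(i) $w_{xy}=\dfrac{k(x)-k(y)}{g(x)-g(y)}$;

(ii) for every $y$, on each of the two **half-lines** $\{g\le g(y)\}$ and $\{g\ge g(y)\}$, either $k$ is an affine function of $g$, or $L(\cdot,y)$ is a multiple of $g-g(y)$.

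GPL losses satisfy the second alternative in (ii) everywhere. The first alternative admits quite different losses.

**Example 1.** On $D=\mathbb R$, let
$$L(x,y)=|x-y|+\big(\max\{0,\,y(x-y)\}\big)^2.$$
This loss is convex in the forecast and is not GPL. Its second term penalizes exaggerating the outcome's departure from zero. Take $g(x)=x$, and let $k$ be continuous and increasing, with one slope on each side of zero. Then (i) defines a chain. ∎

**Definition 4.** The pair $(L,M)$ is a **ladder** if there are a partition of $D$ into two classes $A,B$, constants $\alpha,\beta>0$, and a function $\eta$ on $D$ that is everywhere positive or everywhere negative, such that:

(i) $M(a,\cdot)=\alpha L(a,\cdot)+\eta1_B$ for $a\in A$, and $M(b,\cdot)=\beta L(b,\cdot)+\eta1_A$ for $b\in B$;

(ii) $\alpha+\eta(b)/L(a,b)=\beta+\eta(a)/L(b,a)$ for $a\in A$ and $b\in B$;

(iii) if $x\ne x'$ lie in one class and $y$ in the other, then $[xx'y]$ or $[x'xy]$.

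**Example 2.** Let $A=\{a_i\}$ and $B=\{b_i\}$ be indexed mod $N\ge2$, and let $d_{ij}\in\{0,\dots,N-1\}$ be the residue of $j-i$. For $r>0$, put
$$L_r(a_j,a_i)=L_r(b_i,b_j)=d_{ij},\qquad L_r(a_i,b_j)=L_r(b_j,a_i)=d_{ij}+r.$$
For $r\ne r'$, the pair $(L_r,L_{r'})$ is a ladder with $\alpha=\beta=1$ and $\eta=r'-r$. Here $r$ is the cost of predicting the wrong class, and by Theorem 1 no menu reveals anything about it. ∎

**Definition 5.** Suppose $D$ is partitioned into two non-empty **wings** $A,B$ and two singletons $\{n\},\{s\}$. Let $\nu$ equal $(1,0),(-1,0),(0,1),(0,-1)$ on these four parts, in that order. The pair $(L,M)$ is a **kite** if there are $h:D\to(0,\infty)$ and $\zeta,\zeta':D\to\mathbb R^2$, with $\zeta$ injective, such that:

(i) The number $\nu(y)\cdot(\zeta_y-\zeta_x)$ is positive when $x,y$ lie in different parts. Whenever it is positive,
$$L(x,y)=h(y)\,\nu(y)\cdot(\zeta_y-\zeta_x),\qquad M(x,y)=h(y)\,\nu(y)\cdot(\zeta'_y-\zeta'_x).$$

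(ii) For each wing $W$, the set $W\cup\{n\}$ is flat and $\zeta(W\cup\{s\})$ lies on a line. Also $\zeta'_x-\zeta'_y=w_{xy}(\zeta_x-\zeta_y)$ for $x\in W$ and $y\in W\cup\{n,s\}$, $y\neq x$.

**Example 3.** Take $h=1$, $\zeta_s=(0,0)$ and $\zeta_n=\zeta_n'=(0,1)$. Let the wings be finite sets of points $(t,t)$ and $(-t,t)$ with $0<t<1$. To get $\zeta'$, dilate the two wings about $\zeta_n$ by different factors close to one, and put $\zeta_s'$ where the images of the two lines meet. Then (i) defines $L$ and $M$, except where $x$ is farther out than $y$ in the same wing. There, choose $L>0$ freely and multiply by that wing's factor to get $M$. ∎

### 3.2. The Classification

**Theorem 1.** *For any losses $L$ and $M$, the following are equivalent.*

(a) *$L$ and $M$ are forecast equivalent.*

(b) *They agree on all menus with at most four points.*

(c) *Their weights satisfy (E1), (E2) and (E3).*

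(d) *They are proportional, or they form a chain, a ladder or a kite.*

*If $D$ has at most three connected components, then "four" can be replaced by "three" in (b), condition (E3) can be omitted from (c), and ladders and kites can be omitted from (d).*

The proof is in the Appendix. Part (c) gives the exact identified set of every loss. For $L\in\mathcal G$, (E2) makes a dense set flat, and continuity then makes $D$ flat. This is the identification result of LS.

The theorem also determines the spaces on which there are no exceptions at all.

**Corollary 1.1.** *Every loss on $D$ is identified iff there is no continuous injection of $D$ into $\mathbb R$. In particular, every loss is identified if $D$ contains a circle, and hence if $D\subset\mathbb R^d$ has non-empty interior and $d\ge2$.*

*Proof.* Parts II and III of the Appendix construct a continuous injection from any non-proportional equivalent pair. Conversely, given a continuous injection $g$, the losses $|g(x)-g(y)|$ and $|\exp g(x)-\exp g(y)|$ form a chain. They are not proportional, because the exponential is strictly convex and $D$ has at least three points. ∎

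For instance, a sum of check losses, one for each coordinate of $\mathbb R^2$, is identified, although a check loss on $\mathbb R$ is not.

### 3.3. What Must Be Observed

**Corollary 1.2.** *Suppose the closure of a sequence $(F_m,p_m)$ in $\mathcal A(D)$ contains every pair with $\#F\le4$, and let $x_m\in Br(p_m\mid F_m,L)$. The losses for which every $x_m$ is optimal are exactly those in the identified set of $L$. If $D$ has at most three components, $\#F\le3$ suffices.*

*Proof.* Equivalent losses fit the data. Any other loss disagrees with $L$ on a menu of the stated size. By Lemma 1, its best responses are disjoint from those of $L$ at some $(F_m,p_m)$. ∎

Example 5 of LS shows that two-point menus are not enough. In general, three-point menus are not enough either.

**Example 4.** On $D=\{1,2,3,4\}$, with rows indexed by forecasts, let
$$L=\begin{bmatrix}0&2&1&4\\4&0&2&1\\1&4&0&2\\2&1&4&0\end{bmatrix},\qquad M=\begin{bmatrix}0&6&1&8\\12&0&4&4\\1&8&0&6\\4&4&12&0\end{bmatrix}.$$
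The quadruple is twisted, and in each of its four betweenness relations both ratios in (1) equal $1/2$. The weights are symmetric, with
$$w_{13}=1,\qquad w_{23}=w_{41}=2,\qquad w_{12}=w_{34}=3,\qquad w_{24}=4.$$
They satisfy (E2). By Theorem 1 applied to each triple, the losses agree on all menus with at most three points. At the uniform distribution on $D$, however, all four forecasts are optimal for $L$, and only $1$ and $3$ are optimal for $M$. ∎

## 4. Identification on an Interval

In this section $D\subset\mathbb R$ is an interval, not necessarily closed or bounded.

### 4.1. The Identified Set

**Definition 6.** An interior point $\theta$ is a **pivot** of $L$ if there is a continuous, strictly increasing **scale** $g$ such that $L(\cdot,y)$ is a multiple of $g-g(y)$

- on $\{x\le y\}$ for each $y>\theta$, and
- on $\{x\ge y\}$ for each $y<\theta$.

This places no restriction on the cost of overshooting the outcome in the direction away from $\theta$.

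**Theorem 2.** *A loss $L$ is identified iff it has no pivot. If the set $J$ of pivots is non-empty, then it is an interval, and all pivots have the same scale $g$ up to a positive affine transformation. The identified set then consists of the continuous functions of the form*
$$M(x,y)=L(x,y)\,\frac{k(x)-k(y)}{g(x)-g(y)},\qquad M(y,y)=0,\tag{3}$$
*where $k$ is continuous, strictly increasing, and affine in $g$ on each of $\{x\le\inf J\}$ and $\{x\ge\sup J\}$.*

*The span of the identified set has dimension one if $J$ is empty, two if $J$ is a point, and infinity otherwise.*

*Proof.* Take two pivots. For every $y$ above both, their scales are affine functions of $L(\cdot,y)$ on $\{x\le y\}$. So the scales are affinely related on $D$. It follows from the definition that every point between the two pivots is a pivot.

Let $M$ be equivalent but not proportional to $L$. By Theorem 1 the pair is a chain. Its functions $g,k$ are monotone, and we may take both to be increasing. Define
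$$\theta_0=\sup\{y\in D:k\text{ is affine in }g\text{ on }\{x\le y\}\},$$
$$\theta_1=\inf\{y\in D:k\text{ is affine in }g\text{ on }\{x\ge y\}\},$$
with $\sup\emptyset=\inf D$ and $\inf\emptyset=\sup D$. Since $k$ is continuous and not affine in $g$, we have $\theta_0\le\theta_1$, $\theta_0<\sup D$ and $\theta_1>\inf D$. Thus $[\theta_0,\theta_1]$ meets the interior of $D$, and by Definition 3(ii) every point of the intersection is a pivot with scale $g$. Hence $\inf J\le\theta_0$ and $\sup J\ge\theta_1$, so $M$ has the stated form. Multiples of $L$ have that form with $k=rg$.

Conversely, take $M$ as in (3). On $\{x\le y\}$, $k$ is affine in $g$ if $y\le\inf J$, and $L(\cdot,y)$ is a multiple of $g-g(y)$ if $y>\inf J$. The other half-line is treated symmetrically. So $(L,M)$ is a chain.

Finally, for $\theta\in J$, the function $k=g+\max\{0,g-g(\theta)\}$ gives bounded weights, and hence a continuous $M$. These losses and $L$ are linearly independent. If $J$ is a single point, they span all functions of the form (3). ∎

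For a GPL loss, every interior point is a pivot. In Example 1 the only pivot is zero, so exactly one parameter besides scale is unrecoverable.

### 4.2. Particular Classes of Losses

Let $\phi_\kappa(t)=(\exp(\kappa t)-1)/\kappa$ for $\kappa\neq0$, and $\phi_0(t)=t$.

**Corollary 2.1.**

(a) *If $D=[a,c]$ and $[axc]$ fails for even one $x\in(a,c)$, then $L$ is identified.*

(b) *A loss $L(x,y)=\ell(x-y)$ on $\mathbb R$ fails to be identified iff, for some $\kappa\in\mathbb R$ and $c_+,c_->0$,*
$$\ell(t)=c_+\phi_\kappa(t)\ \text{ for }t\ge0,\qquad \ell(t)=-c_-\phi_\kappa(t)\ \text{ for }t\le0.$$

*Proof.* (a) If there is a pivot, then $L(\cdot,a)$ and $L(\cdot,c)$ are multiples of $g-g(a)$ and $g-g(c)$ on all of $D$. This gives $[axc]$ for every $x\in(a,c)$.

(b) Suppose there is a pivot, with scale $g$ normalized by $g(0)=0$. By translation, every point is a pivot and every translate of $g$ is a scale. Hence
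$$g(x+t)=\rho(t)g(x)+g(t)$$
for a positive continuous $\rho$. Composing translations gives $\rho(t+t')=\rho(t)\rho(t')$, so $\rho(t)=\exp(\kappa t)$. If $\kappa=0$, then $g$ is additive and continuous, hence linear. Otherwise, exchanging $x$ and $t$ gives $g(x)(\rho(t)-1)=g(t)(\rho(x)-1)$. In both cases $g$ is a multiple of $\phi_\kappa$, and $\ell=L(\cdot,0)$ has the stated form.

Conversely, the identity $\phi_\kappa(x-y)=\exp(-\kappa y)[\phi_\kappa(x)-\phi_\kappa(y)]$ makes every point a pivot. ∎

Part (a) requires (1) to fail on a single triple, where $\mathcal G$ requires it to fail on all triples of a dense set. Theorem 2 also decides the question of LS for every piecewise linear loss. Among piecewise linear functions of the forecast error on $\mathbb R$, part (b) shows that only the check losses are unidentified.

## Appendix: Proofs

We prove Theorem 1. Clearly (a) implies (b). Part I shows that (b) implies (c), Parts II and III that (c) implies (d), and Part IV that (d) implies (a).

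### Part I: The Linear Equations

Lemma 2(b), applied to $F=\{x,x'\}$ at $y=x$, gives (E1).

In a three-point menu, Lemma 2(a) lets us label the points so that $b$ is adjacent to both $a$ and $c$. Put $\lambda=L(b,c)/L(a,c)$ and $\mu=L(b,a)/L(c,a)$. The equations $e(a,b;c)=e(c,b;a)=0$ read
$$w_{ac}-w_{ab}=\lambda(w_{bc}-w_{ab}),\qquad w_{ac}-w_{bc}=\mu(w_{ab}-w_{bc}).$$
Subtraction gives $(1-\lambda-\mu)(w_{bc}-w_{ab})=0$. So either the triple is flat, or $[abc]$ holds and $w_{ac}=\mu w_{ab}+\lambda w_{bc}$. In both cases (E2) holds.

So far only menus with at most three points have been used. If $D$ has at most three components, (E3) follows from (E1), (E2) and Lemma 3(c).

In general, use a twisted quadruple as the menu. The pairs $\{1,3\}$ and $\{2,4\}$ do not connect it, so some pair $\{i+1,i+2\}$ is adjacent. Then $e(i+1,i+2;i)=0$. By Lemma 3(a) the triple $\{i,i+1,i+2\}$ is flat, and by Lemma 3(b) so is the quadruple.

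### Part II: Drawings and Chains

In Parts II and III, assume (E1)–(E3) and that $D$ is not flat. A **square** is a non-flat cyclic quadruple. It is plain by (E3), and all its triples are bent by Lemma 3(b). Its sides are the pairs $\{i,i+1\}$, and its diagonals are the other two pairs.

For $a\ne b$, define the closed set
$$K(a,b)=\{a,b\}\cup\{x\ne a,b:w_{xa}=w_{xb}\}.$$
A triple with two equal weights is flat. It follows that $K(a,b)$ is the largest flat set containing $a$ and $b$. Two such sets that share two points therefore coincide. In particular, a point outside a bent triple forms a flat triple with at most one of its three pairs.

A **drawing** of a non-flat set $S$ is a non-constant map $z:S\to\mathbb R^2$ such that $z_x-z_y$ is a multiple of $(1,w_{xy})$ for all $x\ne y$. We need five facts.

**(D1)** *A drawing is injective, as is its first coordinate. A triple is flat iff it is drawn on a line. The middle of a bent triple has the middle first coordinate.*

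Suppose $z_x=z_{x'}$ with $x\ne x'$. Every $y$ with $z_y\ne z_x$ has $w_{xy}=w_{x'y}$, and so lies in $K(x,x')$. Fix one such $y$. By the same reasoning, every $t$ with $z_t=z_x$ lies in $K(x,y)=K(x,x')$. Thus $S$ is flat, a contradiction.

The other claims follow because weights are slopes, and the slope joining the outer vertices of a triangle is a strict convex combination of the other two slopes.

**(D2)** *Drawings are continuous, and are unique up to the maps $z\mapsto cz+z_0$ with $c\ne0$.*

These maps let us place $z_a$ and $z_b$ at any two distinct points on a line of slope $w_{ab}$. If $\{a,b,x\}$ is bent, $z_x$ is then the intersection of the lines through them with slopes $w_{ax}$ and $w_{bx}$. Every point outside a given bent triple forms a bent triple with one of its pairs, which proves uniqueness. Every point thus belongs to a bent triple, and the intersection formula is valid and continuous near that point.

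**(D3)** *If $y\in S$ is the middle of no bent triple in $S$, then $x\mapsto(L(x,y),M(x,y))$ is a drawing. A non-flat quadruple has a drawing iff it is not a square.*

The first claim is Lemma 3(a). It shows that a non-flat quadruple without a drawing is cyclic. Conversely, the leftmost point of a drawing is not a middle.

**(D4)** *If $(g,k)$ is a drawing of $S$, and $H$ is a non-flat half-line of $S$ at $y$, then $L(\cdot,y)$ is a multiple of $g-g(y)$ on $H$.*

For distinct $x,x'\in H\setminus\{y\}$, (D1) rules out $\langle xyx'\rangle$. So Lemma 3(a) and (2) give
$$(w_{xy}-w_{xx'})L(x,y)=(w_{x'y}-w_{xx'})L(x',y).$$
By the definition of a drawing, the same identity holds with $g-g(y)$ in place of $L(\cdot,y)$. If $w_{xy}\ne w_{x'y}$, both coefficients are non-zero, so $L(\cdot,y)/(g-g(y))$ takes the same value at $x$ and $x'$.

Since $H$ is not flat, $x\mapsto w_{xy}$ is not constant on $H\setminus\{y\}$. Two points with equal weights can therefore both be compared with a third. So the ratio is constant.

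**(D5)** *A non-flat set containing no square has a drawing.*

Fix a bent triple $T$ and a drawing of it. By (D2) and (D3), the drawing extends uniquely to each $T\cup\{x\}$. This defines $z_x$ for every $x$.

For $x,y\notin T$, at least one of the three pairs $\{a,b\}\subset T$ forms bent triples with both $x$ and $y$. The drawing of $\{a,b,x,y\}$ that agrees with $z$ at $a,b$ must agree with it at $x,y$. So $z_x-z_y$ has the required direction.

If $D$ contains no square, these facts give a drawing $(g,k)$ of $D$ that satisfies Definition 3. In particular, $g$ is a continuous injection. By Lemma 3(c), this covers every $D$ with at most three components.

### Part III: Ladders and Kites

Now suppose that $D$ contains a square $(1,2,3,4)$.

**Step 1.** *After relabelling,*
$$\min\{w_{12},w_{34}\}>\max\{w_{13},w_{24}\}\ge\min\{w_{13},w_{24}\}>\max\{w_{23},w_{41}\}.\tag{4}$$

Diagonal weights are medians of bent triples, so the largest weight is on a side, say $12$. Then $w_{12}>w_{13}>w_{23}$ and $w_{12}>w_{24}>w_{41}$. By reflection, assume $w_{13}\ge w_{24}$. Now $\langle341\rangle$ gives $w_{34}>w_{13}$, and then $\langle234\rangle$ gives $w_{24}>w_{23}$.

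Say that a point $t$ outside the square **replaces** a vertex if substituting it for that vertex gives a square with the same cyclic order.

**Step 2.** *Every outside point replaces some vertex.*

If $\{t,i-1,i,i+1\}$ is a square, then $\{i-1,i+1\}$ is one of its diagonals, so $t$ replaces $i+2$. Suppose, then, that $t$ forms a square with no three vertices. By (D3), all four of these quadruples have drawings. We construct a drawing of the original square, contradicting (D3).

Suppose first that, for some vertex $c$, the triple $\{t,c,j\}$ is bent for every other vertex $j$. Fix $z_t$ and $z_c$. They determine each $z_j$, and the drawings of the quadruples $\{t,c,j,j'\}$ show that all slopes are correct.

Otherwise, every vertex forms a flat triple with $t$ and another vertex. No three vertices are flat, so the vertices split into pairs $\{a,b\}$ and $\{c,d\}$ with
$$w_{ta}=w_{tb}=w_{ab},\qquad w_{tc}=w_{td}=w_{cd}.$$
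By (4), none of the other four weights of the square lies between $w_{ab}$ and $w_{cd}$. So $t$ is not a middle among these five points, and (D3) gives a drawing of all five.

**Step 3.** *If $t$ replaces $1$, exactly one triple consisting of $t$ and two vertices is flat, and it is $\{t,1,2\}$ or $\{t,1,4\}$. The two bent triples $\{t,1,j\}$ have the same middle, which is $t$ or $1$.*

The triples omitting $1$ belong to a square and are bent. Since $\langle123\rangle$ and $\langle t23\rangle$ have the same middle, $\{t,1,2,3\}$ is not a square. In its drawing, $2$ separates $3$ from both $1$ and $t$. So $3$ is not a middle, and by (D3), $L(\cdot,3)$ is the first coordinate of a drawing of this quadruple. The same holds for $\{t,1,4,3\}$.

In particular, $L(t,3)\ne L(1,3)$. Exchanging the roles of $t$ and $1$ if necessary, assume $L(t,3)>L(1,3)$. These two drawings show that every bent triple $\{t,1,j\}$ has middle $1$.

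It follows that $2$ is not a middle in $\{t,1,2,4\}$, which therefore has a drawing. There $t$ and $1$ both lie between $2$ and $4$, so $1$ cannot separate $t$ from both $2$ and $4$. Hence $\{t,1,2\}$ or $\{t,1,4\}$ is flat. Finally, two flat triples $\{t,1,j\}$ would put three vertices in $K(t,1)$, which is impossible.

By Steps 2 and 3, each outside point lies in exactly one of the sets $K(i,i+1)$, and can replace only $i$ or $i+1$. Call a side **thick** if its set $K$ contains an outside point.

**Step 4.** *If two consecutive sides are thick, no outside point in either of their sets $K$ replaces their common vertex.*

Let $t\in K(1,2)$ and $t'\in K(2,3)$ be outside points, and suppose $t$ replaces $2$. Apply Steps 2 and 3 to the square $(1,t,3,4)$. They put $t'$ in one of
$$K(1,t)=K(1,2),\qquad K(3,4),\qquad K(4,1),\qquad K(t,3).$$
The first three are excluded because $t'\in K(2,3)$. The last gives $t\in K(t',3)=K(2,3)$, which is excluded because $t\in K(1,2)$.

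Consequently, three sides cannot be thick, since an outside point of the central one could replace no vertex. After relabelling, either $D=K(1,2)\cup K(3,4)$, or the thick sides are exactly $12$ and $23$.

**Step 5.** *In the first case, $(L,M)$ is a ladder.*

Let $A=K(1,2)$ and $B=K(3,4)$. These sets are disjoint and flat; call their weights $\alpha$ and $\beta$. Any $a\in A$ and $b\in B$ belong to a square with one side in $A$ and the opposite side in $B$, reached from the original square by at most two replacements.

By (4), the four weights joining the two classes in such a square are all above both $\alpha$ and $\beta$, or all below both. A replacement keeps two of these four weights. So there is a single sign $\sigma$ such that
$$\sigma(w_{ab}-\alpha)>0\quad\text{and}\quad\sigma(w_{ab}-\beta)>0\qquad\text{for all }a\in A,\ b\in B.\tag{5}$$

Let $x\ne x'$ lie in one class and $y$ in the other. By (5), their triple is bent and $y$ is not its middle. This proves Definition 4(iii), and gives $e(x,x';y)=0$. Thus $M(a,b)-\alpha L(a,b)$ depends only on $b$; call it $\eta(b)$. Likewise, $M(b,a)-\beta L(b,a)$ depends only on $a$; call it $\eta(a)$. By (5), $\eta$ has sign $\sigma$. This proves (i), and (ii) is (E1).

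The sets $A,B$ are closed, hence also open. The map equal to $w_{x3}$ on $A$ and to $-w_{x1}$ on $B$ is a continuous injection of $D$ into $\mathbb R$.

**Step 6.** *In the second case, $(L,M)$ is a kite.*

Put $n=2$, $s=4$, $A=K(1,2)\setminus\{2\}$ and $B=K(2,3)\setminus\{2\}$. Apply Steps 2–4 first to the original square and then to $(a,n,3,s)$. They show that $(a,n,b,s)$ is a square for all $a\in A$ and $b\in B$.

By Step 3 applied to these squares, two points $x,x'$ of one wing form a bent triple with $s$ and with each point of the other wing. All these triples have the same middle, $x$ or $x'$. The remaining triples containing $x,x'$ are flat. So no square contains two points of one wing.

By (D5), $D\setminus\{s\}$ and $D\setminus\{n\}$ have drawings. Their intersection $A\cup B$ is not flat, so by (D2) we may make the drawings agree there. Together they define $(g,k)$ on $D$. Since $\langle anb\rangle$ and $\langle asb\rangle$ always hold, we may choose the sign so that
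$$g(b)<g(n)<g(a),\qquad g(b)<g(s)<g(a)\qquad(a\in A,\ b\in B).$$
Set
$$\zeta_x=(g(x),L(x,s)),\qquad \zeta'_x=(k(x),M(x,s)).$$
The first coordinate of $\zeta$ separates all pairs except possibly $n,s$, and the second separates those. We verify Definition 5(i).

- For $y=s$, take $h(s)=1$.
- For $y=n$, the relations $[nxs]$ give $L(x,n)=h(n)[L(n,s)-L(x,s)]$, where $h(n)=L(s,n)/L(n,s)$. The formula for $M$ follows from $e(n,x;s)=0$.
- For $y\in A$, the half-lines $\{g\le g(y)\}$ of the two drawings are non-flat, and both contain $B$. So (D4) gives the formula for $L$ with a single constant $h(y)$. Multiplication by $w_{xy}$ gives the formula for $M$. The case $y\in B$ is symmetric.

For Definition 5(ii), each $W\cup\{n\}$ is flat by construction. If $\langle xx's\rangle$ with $x,x'\in W$, substituting (i) into (1) gives
$$\frac{L(x',s)}{L(x,s)}=\frac{g(x')-g(s)}{g(x)-g(s)}.$$
So $\zeta(W\cup\{s\})$ lies on a line. The identity for $\zeta'_x-\zeta'_y$ holds in the first coordinate by the drawings, and in the second because $e(x,y;s)=0$.

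Finally, $s$ is isolated, since $K(1,2)\cup K(2,3)$ is closed. Every triple containing $s$ is bent. So $x\mapsto w_{xs}$, extended by zero at $s$, is a continuous injection of $D$ into $\mathbb R$.

### Part IV: The Three Families Are Forecast Equivalent

Proportional losses are plainly equivalent. For the other pairs, take a finite $F$ and a $p$ with $Br(p\mid F,L)=\{x,x'\}$, and let $v$ be the minimal expected loss. By Lemmas 1 and 2(c), it suffices to show that $M(x,p)=M(x',p)$.

**Chains.** Order $F$ by $g$, with $x<x'$, and let $I=\{y\in F:x\le y\le x'\}$.

Suppose $k$ is not affine in $g$ on $I$. Then it is not affine on some three consecutive points $b^-<b<b^+$ of $I$. For every $y\in F\setminus\{b\}$, the half-line at $y$ that contains $b$ contains all three points. On that half-line, $L(\cdot,y)$ equals a multiple of $g-g(y)$, and this multiple is negative off the half-line.

Thus $L(\cdot,y)$ has a minorant that is affine in $g$ and touches it at $b$. For $y=b$, the zero function is such a minorant. Integrating gives $L(b,p)\le\max\{L(x,p),L(x',p)\}=v$. This makes $b$ optimal, a contradiction.

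So $I$ is flat, and $e(x,x';y)=0$ for $y\in I$. For $y\in F\setminus I$, the points $x,x'$ lie in one half-line at $y$, and either alternative in Definition 3(ii) gives $e(x,x';y)=0$. Integrating gives $M(x,p)=M(x',p)$.

**Ladders.** The classes are flat by Definition 4(i), and (E1) follows from (i) and (ii). For two points in one class and an outcome in the other, (i) makes $e$ vanish. Together with (iii) and (2), this gives (E2). So Lemma 3 applies. Also, (5) holds with $\sigma$ the sign of $\eta$.

If $x,x'$ lie in one class, the conclusion follows from (i). Otherwise, call them $a\in A$ and $b\in B$, and put $\Gamma=M(a,p)-M(b,p)$. Let $a^*$ minimize $L(\cdot,b)$ on $F\cap A$. By (i), $M(a^*,p)-M(a,p)=\alpha[L(a^*,p)-v]$. Therefore
$$\Gamma=\int e(a^*,b;y)\,p(dy)+(w_{a^*b}-\alpha)\,[L(a^*,p)-v].$$

No $y\in F\cap A$ is between $a^*$ and $b$, since that would give $L(y,b)<L(a^*,b)$. So the integrand vanishes on $F\cap A$. On $B$, Lemma 3(a) shows that it is zero or has the sign of $w_{a^*b}-\beta$. By (5), $\sigma\Gamma\ge0$. Exchanging the classes gives $-\sigma\Gamma\ge0$. Hence $\Gamma=0$.

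**Kites.** Each wing is mapped by $\zeta$ into a non-vertical ray from $\zeta_s$. Call $t\in F$ *inner* if it is $n$, or $s$, or the point of $F$ in its wing whose image is nearest to $\zeta_s$. Put $\pi=\int h\nu\,dp$. By Definition 5(i) and $L\ge0$, there are constants $c,c'$ such that
$$L(t,p)\ge c-\pi\cdot\zeta_t\quad\text{for all }t\in F,$$
$$L(t,p)=c-\pi\cdot\zeta_t\quad\text{and}\quad M(t,p)=c'-\pi\cdot\zeta'_t\quad\text{for inner }t.$$
In particular, $c-\pi\cdot\xi\le v$ for every $\xi$ in the segment $\Sigma$ joining $\zeta_x$ and $\zeta_{x'}$. There are four cases.

*Case 1: $x,x'\in W\cup\{n\}$ for a wing $W$.* We have $e(x,x';y)=0$ for $y\in W$ by flatness, and for $y\notin W$ by (i) and (ii). Integrate.

*Case 2: $x$ is in a wing and $x'=s$.* The inner point of that wing has its image on $\Sigma$, so it is optimal and must be $x$. Hence $\pi\cdot(\zeta_x-\zeta_s)=0$. By (ii), $\pi\cdot(\zeta'_x-\zeta'_s)=0$, as required.

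*Case 3: $x\in A$ and $x'\in B$.* By (i), $\zeta_n$ is vertically above a point of $\Sigma$, and $\zeta_s$ is vertically below one. If $\pi_2>0$, then $n\in F$ and $L(n,p)<v$. If $\pi_2<0$, then $s\in F$ and $L(s,p)<v$. So $\pi_2=0$.

The inner points of the two wings have first coordinates weakly between those of $x$ and $x'$. They are therefore optimal, and must be $x$ and $x'$. Their equal expected losses force $\pi_1=0$. Hence $M(x,p)=c'=M(x',p)$.

*Case 4: $\{x,x'\}=\{n,s\}$.* If $\pi_1>0$, then $F$ meets $A$. The inner point of $A$ has its image horizontally to the right of a point of $\Sigma$, so its expected loss is below $v$. This is impossible, and $\pi_1<0$ is excluded in the same way using $B$. So $\pi_1=0$. The equality $L(n,p)=L(s,p)$ then gives $\pi_2=0$, and $M(n,p)=c'=M(s,p)$. ∎

## References

Elliott, G., I. Komunjer and A. Timmermann (2005). Estimation and testing of forecast rationality under flexible loss. *Review of Economic Studies* 72.

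Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association* 106.

Green, E. J. and K. Osband (1991). A revealed preference theory for expected utility. *Review of Economic Studies* 58.

Lieli, R. P. and M. B. Stinchcombe (2008, 2013). On the recoverability of forecasters' preferences. Manuscript, November 2008; revised version in *Econometric Theory* 29.

Lieli, R. P., M. B. Stinchcombe and V. M. Grolmusz (2019). Unrestricted and controlled identification of loss functions: Possibility and impossibility results. *International Journal of Forecasting* 35.

Menger, K. (1928). Untersuchungen über allgemeine Metrik. *Mathematische Annalen* 100.

Morris, S. and T. Ui (2004). Best response equivalence. *Games and Economic Behavior* 49.

Richmond, B. and T. Richmond (1997). Metric spaces in which all triangles are degenerate. *American Mathematical Monthly* 104.

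Whiteley, W. (1996). Some matroids from discrete applied geometry. *Contemporary Mathematics* 197.
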